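\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf An Elementary Proof of Size Control for a Test of the Level of Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose standard errors have been clustered by county, and one wishes to check that counties in the same state are uncorrelated. The worst-case randomization test of \citet{cai} provides such a check when states and counties are few. Its size control was derived from the general theory of approximate randomization tests, whose continuity and no-ties conditions the test statistic does not meet. This paper gives a short proof that does not use that theory. It consists of one identity for the residuals, a count of orthants, and the portmanteau inequality. We also spell out the tie-breaking rule and the regularity conditions on which the original argument relies, and show by example that none of them can be deleted.
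\end{abstract}

\section{Introduction}

A researcher has estimated the coefficient $\beta$ in
\begin{equation*}
Y_i = X_i\beta + W_i'\gamma + U_i
\end{equation*}
from data that come in sub-clusters, such as counties, nested in independent clusters, such as states. Inference that treats the sub-clusters as uncorrelated is attractive because there are more of them. It can be badly misleading if they are in fact correlated.

\citet{cai} tests for such correlation by asking whether the scores of sub-clusters in the same cluster agree in sign too often. The estimated scores all contain the error $\hat\beta-\beta$, so he reports the largest randomization $p$-value over the possible values of this error. His main result, Theorem 1, is that the test controls size asymptotically when the numbers of clusters and sub-clusters are fixed.\footnote{Our comments and equation references concern the arXiv version dated January 2022.} The proof expands the estimated scores and then invokes Theorem 3.1 of \citet{crs}.

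We give a direct proof. The $p$-value is constant on each open orthant, and it exceeds $\alpha$ on a fraction at least $1-\alpha$ of them. Those orthants form a fixed open set, to which the limiting normal distribution assigns probability at least $1-\alpha$. Since open sets do not lose mass along a weakly convergent sequence relative to its limit, size control follows. The only outside results used are Slutsky's lemma and the portmanteau inequality.

The statement needs some care. Read literally, the printed theorem is false: one inequality in the definition of the test is strict where its proof treats it as weak, and the proof uses regularity conditions that the numbered assumptions omit. We prove the theorem with the tie-breaking rule and the conditions of the original proof, weakening one of the conditions and adding none. Examples show that each is needed, in the sense that the theorem fails if it is deleted.

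We know of no proof of the theorem other than the original, but our ingredients have precedents. The closest is \citet{bc}, who study a test for manipulation in regression discontinuity designs. Their Remark 4.1 observes that the conditions of \citet{crs} fail for a statistic built from signs, and that it is easier to work with the limiting law of the number of positive signs. \citet{bcr} calibrate more general functions of binary indicators against fair coin flips. We apply the same idea to the vector of signs of the scores. The portmanteau theorem is used for inference with few clusters by \citet{css}. Our counting step is the classical reason that randomization $p$-values are valid \citep{hoeffding,lr}. The test, and the device of evaluating its $p$-value at the true estimation error, are due to \citet{cai}.

Section \ref{sec:test} states the theorem and compares the two proofs, and Section \ref{sec:conclusion} closes. The complete proof is in Appendix \ref{app:proof}. Appendix \ref{app:variants} covers two variants of the test and Appendix \ref{app:examples} contains the examples. The proof depends on neither.

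\section{The Worst-Case Test}\label{sec:test}

\subsection{Model and Assumptions}

We keep the notation of \citet{cai}. The model is
\begin{equation}\label{eq:model}
Y_i = X_i\beta + W_i'\gamma + U_i, \qquad E[X_iU_i]=0, \quad E[W_iU_i]=0,
\end{equation}
with $\beta\in\mathbf R$ and $\gamma\in\mathbf R^d$. The sample consists of $q$ sub-clusters, partitioned into $r$ independent clusters $\mathcal J_1,\dots,\mathcal J_r$. Sub-cluster $j$ contains the $n_j$ individuals $i\in\mathcal I_j$, and $n=\sum_j n_j$. Full-sample least squares in (\ref{eq:model}) gives $\hat\beta$, $\hat\gamma$ and residuals $\hat U_i$.

\begin{assumption}\label{as:1}
Each sub-cluster $j$ has a vector $\Pi_j$, consistently estimated by $\hat\Pi_j$, for which $\varepsilon_i := X_i-W_i'\Pi_j$ satisfies $E[W_i\varepsilon_i]=0$ whenever $i\in\mathcal I_j$.
\end{assumption}

For $i\in\mathcal I_j$, write $\hat\varepsilon_i = X_i-W_i'\hat\Pi_j$ and $Z_i=\varepsilon_iU_i$. The null hypothesis is
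\begin{equation*}
H_0:\ E[Z_iZ_{i'}]=0 \text{ whenever $i$ and $i'$ lie in different sub-clusters.}
\end{equation*}
Let $S_n\in\mathbf R^q$ be the vector of true scores, $S_{n,j}=n_j^{-1/2}\sum_{i\in\mathcal I_j}Z_i$.

\begin{assumption}\label{as:2}
The numbers $q$ and $r$ stay fixed while every $n_j\to\infty$. Moreover, $S_n\overset{d}{\to}S\sim N(0,\Omega)$, $\hat\beta\overset{p}{\to}\beta$, $\hat\gamma\overset{p}{\to}\gamma$, and $\sqrt{n_j}(\hat\Pi_j-\Pi_j)=O_p(1)$ for each $j$.
\end{assumption}

These are the two numbered assumptions of \citet{cai}. The next one collects what his proof uses in addition.

\begin{assumption}\label{as:3}
\leavevmode
\begin{itemize}
\item[(i)] Under $H_0$, the matrix $\Omega$ is diagonal with positive diagonal entries.
\item[(ii)] For each $j$, $n_j^{-1}\sum_{i\in\mathcal I_j}W_iU_i=o_p(1)$.
\item[(iii)] For each $j$, either $\hat\Pi_j$ is a least squares coefficient of $X$ on $W$ within sub-cluster $j$, or both $n_j^{-1/2}\sum_{i\in\mathcal I_j}W_i\varepsilon_i$ and $n_j^{-1}\sum_{i\in\mathcal I_j}W_iW_i'$ are $O_p(1)$.
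\end{itemize}
\end{assumption}

\begin{remark}
Diagonality of $\Omega$ is asserted directly after Assumption 2 in \citet{cai}. Positivity enters item (iii) of his proof, which takes $P(S_j=0)=0$. His expansion of the scores treats
\begin{equation*}
n_j^{-1/2}\sum_{i\in\mathcal I_j}W_iU_i, \qquad n_j^{-1/2}\sum_{i\in\mathcal I_j}W_i\varepsilon_i, \qquad n_j^{-1}\sum_{i\in\mathcal I_j}W_iW_i'
\end{equation*}
as $O_p(1)$. Part (ii) weakens the first bound to a law of large numbers. Part (iii) dispenses with the other two for his default choice of $\hat\Pi_j$. As in the original, $W$ may be rank deficient within a sub-cluster, and the relative sizes of the $n_j$ are unrestricted.
\end{remark}

\subsection{Test Statistic and Critical Value}

Let $\mathbf G=\{-1,1\}^q$ act on $\mathbf R^q$ by coordinatewise multiplication. For $x\in\mathbf R^q$, set
\begin{align}
T(x)&=\frac1r\sum_{k=1}^r\Bigl|\sum_{j\in\mathcal J_k}\bigl(\mathbf 1\{x_j\ge0\}-\mathbf 1\{x_j<0\}\bigr)\Bigr|, \nonumber\\
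p(x)&=2^{-q}\,\#\{g\in\mathbf G: T(gx)\ge T(x)\}. \label{eq:p}
\end{align}
Thus $T$ measures the imbalance of signs within clusters, and $p$ compares it with the imbalance produced by random signs. The $p$-value $p(S_n)$ cannot be computed, because $S_n$ involves unknown parameters. The feasible test uses the line of candidate score vectors
\begin{equation*}
\hat S_{n,j}(\lambda)=\frac1{\sqrt{n_j}}\sum_{i\in\mathcal I_j}\hat\varepsilon_i\bigl(\hat U_i+\lambda\hat\varepsilon_i\bigr), \qquad \lambda\in\mathbf R,
\end{equation*}
and rejects only if every candidate does:
\begin{equation*}
\phi_n=\mathbf 1\Bigl\{\sup_{\lambda\in\mathbf R}p\bigl(\hat S_n(\lambda)\bigr)\le\alpha\Bigr\}.
\end{equation*}

\begin{theorem}\label{thm}
Let $H_0$ and Assumptions \ref{as:1}--\ref{as:3} hold. For every $\alpha\in(0,1)$,
\begin{equation*}
\limsup_{n\to\infty}E[\phi_n]\le\alpha.
\end{equation*}
\end{theorem}

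The proof follows a single candidate, $\hat S_n(\hat\beta-\beta)$, which converges in distribution to $S$. The limit is equally likely to fall in each of the $2^q$ open orthants, and at most $\alpha2^q$ of them permit rejection.

\begin{remark}
Equation (12) of \citet{cai} prints $>$ where (\ref{eq:p}) has $\ge$. We read this as a misprint. His equation (8) defines the same function with $\ge$, his proof says that ties are resolved against rejection, and his application reports $p$-values of $1$, which the strict version cannot produce. Model 1 in Appendix \ref{app:examples} shows that the strict version can over-reject at the 5\% level with independent normal errors.
\end{remark}

\begin{remark}
The proof uses no property of $T$ except that it is constant on open orthants, so the theorem holds for any statistic of the signs. The argument also covers randomly sampled sign changes, and sub-clusters in which $X$ has no residual variation. See Appendix \ref{app:variants}.
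\end{remark}

\subsection{Comparison with the Existing Proof}

Both proofs begin by showing that $\hat S_n(\hat\beta-\beta)$ converges to $S$. Our version of this step is the calculation of \citet{cai}, condensed into the single identity (\ref{eq:identity}). The proofs differ in how they pass from this convergence to a rejection probability.

For that passage, \citet{cai} relies on Theorem 3.1 of \citet{crs}. That theorem handles critical values that remain random in the limit. Its proof constructs an almost surely convergent copy of the scores, uses continuity of the statistic and a restriction on ties to show that the ordering of the values $T(gS_n)$ eventually matches that of the values $T(gS)$, and then applies the finite-sample theory of randomization tests to $S$.

This route also needs repair before it applies here. The statistic $T$ is discontinuous, and the claim in the original proof that $T(gS)\ne T(g'S)$ almost surely for $g\ne g'$ does not hold. We have $T(-S)=T(S)$ almost surely, and reversing one sign in a cluster of three sub-clusters leaves $T(S)$ unchanged with probability $1/2$.

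Our proof removes this step altogether. On every open orthant the randomization distribution of $T$ is the same, so there is no random critical value whose convergence must be established. We therefore need no coupling, no ordering argument and no condition on ties, and the finite-sample theory reduces to the one-line count (\ref{eq:count}).

\section{Conclusion}\label{sec:conclusion}

The worst-case randomization test controls size for an elementary reason. One of the score vectors it examines has signs that behave asymptotically like fair coin flips, and at most a fraction $\alpha$ of sign patterns have a $p$-value of $\alpha$ or less. This gives a self-contained proof of the theorem of \citet{cai} under conditions no stronger than those used in the original argument. Implementations should count ties toward the $p$-value, since size control can fail otherwise.

\appendix
\section*{Appendices}

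\section{Proof of Theorem \ref{thm}}\label{app:proof}

We use two textbook facts about random vectors $\xi_n\overset{d}{\to}\xi$ \citep[Chapter 2]{vdv}. Slutsky's lemma says that $\xi_n+o_p(1)\overset{d}{\to}\xi$. The portmanteau inequality says that $\liminf_n P(\xi_n\in O)\ge P(\xi\in O)$ for every open set $O$.

\medskip
\noindent\textbf{The scores.} Put $\lambda_n=\hat\beta-\beta$ and $\delta_j=\hat\gamma-\gamma+\lambda_n\hat\Pi_j=o_p(1)$. From $\hat U_i=U_i-\lambda_nX_i-W_i'(\hat\gamma-\gamma)$ we get $\hat U_i+\lambda_n\hat\varepsilon_i=U_i-W_i'\delta_j$ for $i\in\mathcal I_j$. Multiply by $\hat\varepsilon_i=\varepsilon_i-W_i'(\hat\Pi_j-\Pi_j)$ and sum:
\begin{equation}\label{eq:identity}
\hat S_{n,j}(\lambda_n)=S_{n,j}
-\sqrt{n_j}(\hat\Pi_j-\Pi_j)'\,\frac1{n_j}\sum_{i\in\mathcal I_j}W_iU_i
-\delta_j'\,\frac1{\sqrt{n_j}}\sum_{i\in\mathcal I_j}W_i\hat\varepsilon_i .
\end{equation}
The second term is $O_p(1)o_p(1)$ by Assumptions \ref{as:2} and \ref{as:3}(ii). In the first case of Assumption \ref{as:3}(iii), the vector multiplying $\delta_j'$ is zero by the normal equations. In the second case it equals
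\begin{equation*}
\frac1{\sqrt{n_j}}\sum_{i\in\mathcal I_j}W_i\varepsilon_i-\Bigl(\frac1{n_j}\sum_{i\in\mathcal I_j}W_iW_i'\Bigr)\sqrt{n_j}(\hat\Pi_j-\Pi_j)=O_p(1).
\end{equation*}
Hence $\hat S_n(\lambda_n)=S_n+o_p(1)\overset{d}{\to}S$.

\medskip
\noindent\textbf{The count.} For $s\in\mathbf G$, let $O_s=\{x: s_jx_j>0\text{ for all }j\}$. If $x\in O_s$, then $T(gx)=T(gs)$ for every $g$. As $g\mapsto gs$ permutes $\mathbf G$,
\begin{equation*}
p(x)=p(s)=2^{-q}\,\#\{t\in\mathbf G: T(t)\ge T(s)\}.
\end{equation*}
Let $A=\{s\in\mathbf G: p(s)\le\alpha\}$. Either $A$ is empty, or it has an element $s_0$ minimizing $T$ over $A$, and then
\begin{equation}\label{eq:count}
|A|\le\#\{t\in\mathbf G:T(t)\ge T(s_0)\}=2^qp(s_0)\le2^q\alpha .
\end{equation}

\medskip
\noindent\textbf{The limit.} The set $O=\bigcup_{s\notin A}O_s$ is open, and $p>\alpha$ on it. Thus $\phi_n=0$ whenever $\hat S_n(\lambda_n)\in O$. By Assumption \ref{as:3}(i), the coordinates of $S$ are independent nondegenerate centered normals, so $P(S\in O_s)=2^{-q}$ for every $s$. The portmanteau inequality gives
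\begin{equation*}
\liminf_{n\to\infty}P(\phi_n=0)\ \ge\ \liminf_{n\to\infty}P\bigl(\hat S_n(\lambda_n)\in O\bigr)\ \ge\ P(S\in O)\ =\ 1-2^{-q}|A|\ \ge\ 1-\alpha .
\end{equation*}
This proves the theorem. \hfill$\square$

\section{Variants of the Test}\label{app:variants}

\noindent\textbf{Sampled sign changes.} Remark 7 of \citet{cai} replaces $p$ by
\begin{equation*}
\hat p(x)=B^{-1}\#\{b\le B: T(g^bx)\ge T(x)\},
\end{equation*}
where $g^1$ is the identity and $g^2,\dots,g^B$ are independent uniform draws from $\mathbf G$, independent of the data. The function $\hat p$ is also constant on open orthants, so
\begin{equation*}
\liminf_{n\to\infty}P(\phi_n=0)\ge\liminf_{n\to\infty}\sum_{s\in\mathbf G}P\bigl(\hat S_n(\lambda_n)\in O_s\bigr)P\bigl(\hat p(s)>\alpha\bigr)\ge P\bigl(\hat p(\sigma)>\alpha\bigr),
\end{equation*}
where $\sigma$ is uniform on $\mathbf G$ and independent of the draws. We finish with the usual exchangeability argument \citep[see][]{hg}. The values $T_b=T(g^b\sigma)$, $b\le B$, are i.i.d. As in (\ref{eq:count}), at most $\alpha B$ indices $b$ satisfy $\#\{b':T_{b'}\ge T_b\}\le\alpha B$. By symmetry, $b=1$ is among them with probability at most $\alpha$. That is, $P(\hat p(\sigma)\le\alpha)\le\alpha$.

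\medskip
\noindent\textbf{No residual variation.} Suppose that $\hat\varepsilon_i=0$ throughout a fixed set of sub-clusters. Their scores vanish for every $\lambda$ and are unaffected by sign changes. Whether a zero score is given the sign $1$ or $0$, the statistic is a function of the signs of the remaining scores. Appendix \ref{app:proof} applies to those coordinates, and Assumption \ref{as:3} is needed only for them.

\section{Over-Rejection without the Stated Conditions}\label{app:examples}

We show that Theorem \ref{thm} fails if the inequality in (\ref{eq:p}) is made strict, or if any one part of Assumption \ref{as:3} is deleted. Throughout, $\alpha=0.05$, all true coefficients are zero, and every cluster has two sub-clusters of even size $m\to\infty$. We write $k$ for the cluster containing $j$. The variables $N_j,B_j,V_k$ are standard normal, $\eta_j,a_k$ are uniform on $\{-1,1\}$, and all are independent. Within sub-cluster $j$ we number the individuals $1,\dots,m$ and set $h_i=\eta_j(-1)^i$, so that $h_i^2=1$ and $\sum_ih_i=0$. Models 2--4 are triangular arrays, which Assumptions \ref{as:1} and \ref{as:2} permit.

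All four models rest on one observation. The score $\hat S_{n,j}(\lambda)$ is a positive multiple of $R_j+\lambda$, where
\begin{equation*}
R_j=\sum_{i\in\mathcal I_j}\hat\varepsilon_i\hat U_i\Big/\sum_{i\in\mathcal I_j}\hat\varepsilon_i^2 .
\end{equation*}
The two values of $R_j$ in a cluster span a closed interval. Call the sample \emph{separated} if these $r$ intervals are disjoint. Writing $p^>$ for the strict version of (\ref{eq:p}), a separated sample satisfies
\begin{equation}\label{eq:sep}
\sup_\lambda p\bigl(\hat S_n(\lambda)\bigr)\le(r+1)2^{-r}, \qquad \sup_\lambda p^>\bigl(\hat S_n(\lambda)\bigr)\le2^{-r}.
\end{equation}
To see this, call a cluster split if exactly one of its scores is negative, so that $T$ is strictly decreasing in the number of split clusters. Since $-\lambda$ lies in at most one interval, all clusters but at most one have two nonzero scores of the same sign. If no cluster has two zero scores, then at most one cluster is split, while a uniform sign change splits a Binomial$(r,1/2)$ number. This gives both bounds. If one cluster has two zero scores, then none is split, $p=2^{1-r}$ and $p^>=0$.

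In Models 2--4 we take $r=8$. Since $9/256<0.05$, the test then rejects in every separated sample.

\medskip
\noindent\textbf{Model 1 (strict inequality).} Let $r=5$ and $X_i=1$, with no controls. Let the errors be independent, distributed as $N(0,M^{2k})$ in cluster $k$. Then $H_0$ and Assumptions \ref{as:1}--\ref{as:3} hold, and we may write $\sqrt m(R_j+\hat\beta)=M^kN_j$. With probability $1/16$, each of the clusters $2,\dots,5$ has two $N_j$ of equal sign. With probability tending to one as $M\to\infty$, both values of $|M^kN_j|$ in each cluster exceed those in all earlier clusters. When both events occur the sample is separated, and the strict $p$-value is at most $1/32$ by (\ref{eq:sep}). For a large fixed $M$, the strict test therefore rejects with probability at least $0.06$ for every $m$.

\medskip
\noindent\textbf{Model 2 (part (i) deleted).} Let $X_i=1$, with no controls, and $U_i=c_m\xi_j/\sqrt m$. The pair of values $\xi_j$ in cluster $k$ is $(V_k,V_k)$ with probability $1-1/m$ and $\sqrt{m-1}\,(V_k,-V_k)$ otherwise, the choice being made independently for each cluster. The covariance within a pair is $(1-1/m)-(m-1)/m=0$, so $H_0$ holds. Also $S_{n,j}=c_m\xi_j$. For $c_m=1$, Assumption \ref{as:2} holds with an $\Omega$ that has unit diagonal but is not diagonal. For $c_m=1/m$, it holds with $\Omega=0$. In both cases, with probability tending to one, $R_j+\hat\beta=c_mV_k/\sqrt m$ for all $j$. The sample is then separated, so $E[\phi_n]\to1$.

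\medskip
\noindent\textbf{Model 3 (part (ii) deleted).} Let $W_i=1$ and let $\hat\Pi_j$ be the sub-cluster mean of $X$. Let $A_j$ equal $a_k$ and $-a_k$ in the two sub-clusters of cluster $k$, and put
\begin{equation*}
D_j=A_j(N_j-V_k),\qquad X_i=h_i+D_j/\sqrt m,\qquad U_i=A_j+h_iV_k/\sqrt m .
\end{equation*}
Both $X_i$ and $U_i$ have mean zero, and $Z_i=N_j/\sqrt m+h_i(A_j+D_jV_k/m)$. The independent signs $\eta_j$ ensure that $E[Z_i]=0$ and that $H_0$ holds. We have $S_{n,j}=N_j$, so $\Omega=I$, and $\sqrt m\,\hat\Pi_j=D_j$. The sample second-moment matrix of $(X_i,1)$ tends to the identity, while the sample means of $X_iU_i$ and $U_i$ tend to zero. Hence $\hat\beta$ and $\hat\gamma$ are consistent, and every condition other than \ref{as:3}(ii) holds. However, $\hat\varepsilon_i=h_i$ and $R_j+\hat\beta=V_k/\sqrt m$. The sample is almost surely separated, so $E[\phi_n]=1$.

\medskip
\noindent\textbf{Model 4 (part (iii) deleted).} Let $W_i=1$, $\hat\Pi_j=\Pi_j=0$, and
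\begin{equation*}
X_i=h_i+V_k,\qquad U_i=m^{-1/2}N_jh_i+m^{-1/4}B_j(1-V_kh_i).
\end{equation*}
Here $E[X_i]=0$, and $U_i$ and $Z_i$ are linear in $(N_j,B_j)$, so the moment conditions and $H_0$ hold. Summing within a sub-cluster gives $S_{n,j}=N_j$ and $m^{-1}\sum_iU_i=m^{-1/4}B_j$, which verifies \ref{as:3}(i) and \ref{as:3}(ii). With bars denoting averages over sub-clusters,
\begin{equation*}
\begin{pmatrix}\hat\beta\\ \hat\gamma\end{pmatrix}
=\begin{pmatrix}1+\overline{V^2}&\overline V\\ \overline V&1\end{pmatrix}^{-1}
\begin{pmatrix}m^{-1/2}\,\overline N\\ m^{-1/4}\,\overline B\end{pmatrix}.
\end{equation*}
The matrix being inverted does not depend on $m$ and has determinant at least one. Thus both estimators are consistent, and $m^{1/4}\hat\gamma$ converges almost surely to a limit $c$ that is almost surely nonzero. Finally,
\begin{equation*}
m^{1/4}(R_j+\hat\beta)=\frac{m^{-1/4}N_j-m^{1/4}\hat\gamma\,V_k}{1+V_k^2}\ \longrightarrow\ -\frac{cV_k}{1+V_k^2}.
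\end{equation*}
These limits agree within clusters and are almost surely distinct across clusters. The sample is therefore separated with probability tending to one, and $E[\phi_n]\to1$.

\end{document}
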